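# Strong-Drive Performance Bounds for Quantum State Stabilization: Homodyne Detection versus Photon Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Holtorf et al. used sum-of-squares bounds to show that, for one qubit, feedback from homodyne detection outperforms feedback from photon counting. We study how far this conclusion and this method extend. We consider a finite-dimensional, controllable, perfectly monitored system, a pure target state that the measurement disturbs, and a bound $\Omega\to\infty$ on the drive amplitude. An integer $q$, computed from commutators, gives a lower bound of order $\Omega^{-q/(2q-3)}$ on the mean infidelity under homodyne detection. This order is attained whenever $q\ge6$, and also for all jump operators outside a proper real subspace. If the target is stationary between clicks, photon counting has optimal order $\Omega^{-1}$, and each measurement is at most quadratically better than the other. Both limits are sharp in the exponent: for a decaying $n$-level oscillator, the homodyne order is $\Omega^{-2}$ when $n=2$ and $\Omega^{-(2n+2)/(4n+1)}$ when $n\ge3$. In the latter case, the sum-of-squares hierarchy needs degree at least of order $\Omega^{(n+1)/(4n+1)}$ to certify a fixed fraction of the optimal cost.

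**Index Terms**—Quantum Feedback, Stochastic Optimal Control, Sub-Riemannian Geometry, Sum-of-Squares Lower Bounds

## I. Introduction

The performance of a quantum feedback loop depends on how the emitted field is measured. Holtorf, Schäfer, Arnold, Rackauckas and Edelman [1] bound this performance by optimizing over polynomial subsolutions of the Hamilton–Jacobi–Bellman equation. For a qubit in a cavity, they find a homodyne controller whose simulated fidelity exceeds their upper bound for photon counting. This raises three questions: how large such an advantage can be, whether it can be reversed, and whether bounds of low degree would detect a reversal.

Analytical limits on state stabilization were given by Kobayashi and Yamamoto [2], who ask for achievable ones, and were improved by O'Connor, Ma and Genoni [3]. For a fixed system with drive amplitude at most $\Omega$, their general bounds on the steady-state infidelity have order $\Omega^{-2}$ and do not distinguish between measurements. The refinements in [3] concern Dicke states. Wiseman and Doherty [4] optimize the measurement for linear systems. Huang, Zhao and Li [5] separate two diffusive measurements in an ensemble preparation task in which every bounded Hamiltonian is available. They compare noise with the possible correction over a short time window, an idea that we also use. Convergence rates for sum-of-squares hierarchies in classical control appear in [6], [7].

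In this paper, we allow any controllable family of control Hamiltonians. The measurement may then push the state in a direction that the controls reach only through commutators, so that each correction requires an excursion from the target. We determine the order of the infidelity accumulated along such excursions. It is governed by an integer *weight* $q$. Commutator length alone does not determine $q$, because long pulses are cheap if they stay near the target.

Under perfect monitoring that disturbs the target, the mean infidelity with homodyne detection is at least of order $\Omega^{-q/(2q-3)}$. We construct controllers that attain this order, except for a nongeneric class of systems with $q\le3$, where the exact order remains open. Whenever $q\ge6$, photon counting is better by a power of $\Omega$, and no fixed level of the hierarchy in [1] certifies this gap. This already happens for a three-level system.

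Section II fixes notation, and Section III defines the problem and the weight. Section IV proves the performance bounds. Section V treats the degree of polynomial certificates and adaptive measurements. Section VI gives examples, and Section VII concludes.

## II. Notation

**Linear algebra** – The norm is the Frobenius norm, and $\mathfrak u(n)$ is the space of skew-Hermitian matrices. Spans are real unless stated otherwise. For a unitary $g$ we write $g\cdot A=gAg^*$, and we set $\mathrm{ad}_YZ=[Y,Z]$.

**Geometry** – The set of rank-one orthogonal projectors is $\mathcal P$, and the target is $\rho_*=\phi\phi^*\in\mathcal P$. For $Z\in\mathfrak u(n)$ let $\pi Z=[Z,\rho_*]$. The kernel of $\pi$ is $\mathfrak s$. Its range $\mathcal T$ is the tangent space of $\mathcal P$ at $\rho_*$. We put $|g|=\|g\cdot\rho_*-\rho_*\|$, so that $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$. A unitary path with $g_0=I$ has *generator* $A_s$ if $\dot g_s=A_sg_s$.

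**Asymptotics** – The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the system and on a fixed weight or commutator length. Unless stated otherwise, they do not depend on $\Omega$, the horizon, the controller or a polynomial degree. The amplitude $\Omega$ is always sufficiently large.

## III. Quantum stochastic optimal control with a strong drive

We consider the state stabilization problem of [1] with Hamiltonian
$$H(u)=H_0+\Omega\sum_{k=1}^Ku_kH_k,\qquad u\in[-1,1]^K,$$
and jump operators $\sigma_1,\dots,\sigma_L$. Let $X(u)=-i\sum_ku_kH_k$ and
$$\mathcal L_0\rho=-i[H_0,\rho]+\sum_l\big(\sigma_l\rho\sigma_l^*-\tfrac12\{\sigma_l^*\sigma_l,\rho\}\big).$$
Under homodyne detection, the conditional state obeys
$$d\rho_t=\big(\Omega[X(u_t),\rho_t]+\mathcal L_0\rho_t\big)dt+\sum_l\mathcal G_l\rho_t\,dW^l_t,\tag{HD}$$
where $\mathcal G_l\rho=\sigma_l\rho+\rho\sigma_l^*-\mathrm{tr}(\sigma_l\rho+\rho\sigma_l^*)\rho$ and the $W^l$ are independent Brownian motions.

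Under photon counting (PC), the state jumps to $h_l(\rho)=\sigma_l\rho\sigma_l^*/\lambda_l(\rho)$ at rate $\lambda_l(\rho)=\mathrm{tr}(\sigma_l\rho\sigma_l^*)$. Between these clicks,
$$\dot\rho=\Omega[X(u),\rho]+b(\rho),\qquad b(\rho)=\mathcal L_0\rho-\sum_l\big(\sigma_l\rho\sigma_l^*-\lambda_l(\rho)\rho\big).$$
The target is *stationary between clicks* if $b(\rho_*)=0$.

Both dynamics preserve $\mathcal P$. On $\mathcal P$, the infidelity is $\ell(\rho)=1-\phi^*\rho\phi=\frac12\|\rho-\rho_*\|^2$. For $T\ge1$ and $\rho_0=\rho_*$, let $J_{\rm HD}$ and $J_{\rm PC}$ be the respective values of
$$\inf_u\ \frac1T\,\mathbb E\int_0^T\ell(\rho_t)\,dt$$
over non-anticipative controls.

Let $\mathfrak g_1=\{X(u):u\in\mathbb R^K\}$ and $\mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_1,\mathfrak g_j]$. Fix $R\ge3$ such that $\mathfrak g_R$ is the whole generated Lie algebra $\mathfrak g$. We make two assumptions throughout.

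**Assumption 1.** The system is controllable on pure states: $\pi\mathfrak g=\mathcal T$.

**Assumption 2.** The target $\phi$ is not a common eigenvector of the $\sigma_l$. Equivalently, the vectors $v_l=\mathcal G_l\rho_*\in\mathcal T$ do not all vanish.

The weight records how expensive it is to move along the $v_l$. Let $\Gamma_1$ be the group generated by $\exp(\mathfrak g_1\cap\mathfrak s)$, and put $\mathfrak m_j=\mathrm{span}(\Gamma_1\cdot\mathfrak g_j)$. Let $\Gamma_2\supset\Gamma_1$ be the group generated by $\exp(\mathfrak m_2\cap\mathfrak s)$. Both groups fix $\rho_*$.

Set $\omega_2=3$ and $\omega_j=2j$ for $j\ge3$, and define
$$\mathfrak e_p=\mathrm{span}\{\mathrm{ad}_{Y_1}\cdots\mathrm{ad}_{Y_m}Z:\ m\ge0,\ j\ge2,\ Y_i\in\mathfrak m_2,\ Z\in\mathfrak m_j,\ 3m+\omega_j\le p\}.$$
Finally, let $\mathfrak f_1=0$, $\mathfrak f_2=\mathfrak g_1$, $\mathfrak f_3=\mathfrak f_4=\mathfrak f_5=\mathfrak m_2$, and
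$$\mathfrak f_p=\mathrm{span}(\Gamma_2\cdot\mathfrak e_p)+\sum_{i,j\ge6,\ i+j\le p}[\mathfrak f_i,\mathfrak f_j]\qquad(p\ge6).$$
These subspaces of $\mathfrak g$ increase with $p$, and $\mathfrak g_j\subset\mathfrak f_{2j}$. They are $\Gamma_2$-invariant for $p\ge6$. They can be computed by linear algebra, since the span of an orbit is obtained by closing under commutators with the generators of the group.

**Definition 1.** The *weight* $q$ is the least $p$ such that $v_l\in\pi\mathfrak f_p$ for all $l$. Thus $q\in\{2,3\}$ or $6\le q\le2R$.

## IV. A geometric bounding approach

### A. Pulses

A *pulse* of length $\Lambda$ is a path $(g_s)_{0\le s\le\Lambda}$ with generator $X(u_s)$, where $u_s\in[-1,1]^K$ is measurable. The controller plays it in time $\Lambda/\Omega$. We use two classical results.

*Ball–box estimate* [8], [9]. If $Z\in\mathfrak g_j$ and $\|Z\|\le1$, then $e^Z$ is the endpoint of a pulse of length at most $C\|Z\|^{1/j}$.

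*Magnus expansion* [10]. If $\int_0^\Lambda\|A_s\|ds$ is small enough, the path with generator $A$ ends at $\exp\sum_{N\ge1}Z_N$. Here $Z_N$ is the integral over $[0,\Lambda]^N$ of $\mathrm{ad}_{A_{s_1}}\cdots\mathrm{ad}_{A_{s_{N-1}}}A_{s_N}$ against a real kernel bounded by one.

**Lemma 1.** *Let $\mathfrak a\subset\mathfrak u(n)$ be a fixed subspace with $\pi\mathfrak a=\mathcal T$. Every $\rho\in\mathcal P$ is mapped to $\rho_*$ by a product of $O(1)$ factors $e^Z$ with $Z\in\mathfrak a$ and $\|Z\|\le C\|\rho-\rho_*\|$. In particular, it is mapped to $\rho_*$ by a pulse of length at most $C\|\rho-\rho_*\|^{1/R}$.*

*Proof.* Near $\rho_*$, one factor suffices by the inverse function theorem. Otherwise, join $\rho_*$ to $\rho$ by a bounded chain of nearby states. Unitaries preserve distances, so the members of the chain can be moved onto $\rho_*$ in turn. For the last claim, take $\mathfrak a=\mathfrak g_R$ and use the ball–box estimate. ∎

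The next lemma says that a displacement of size $\delta$ outside $\pi\mathfrak f_{p-1}$ costs at least order $\delta^{6/p}$.

**Lemma 2.** *Let $p\in\{2,3\}$ or $p\ge6$, and put $\mathcal S=\pi\mathfrak f_{p-1}$. For each $\eta>0$ there is $\theta>0$ such that the following holds for all small $\delta>0$. If a pulse with endpoint $g$ satisfies*
$$|g|\le\delta,\qquad\int_0^\Lambda(|g_s|^2+\delta^2)\,ds\le\theta\delta^{6/p},$$
*then $\mathrm{dist}(g\cdot\rho_*-\rho_*,\mathcal S)\le\eta\delta$. Moreover, $\|g-k\|\le\eta$ for some unitary $k$ with $k\cdot\mathcal S=\mathcal S$.*

*Proof.* Write $a_s=|g_s|$, $X_s=X(u_s)$ and $\epsilon^6=\theta\delta^{6/p}$. The function $a$ is $C$-Lipschitz and $a_0=0$, so $\sup a^3\le C\int a^2$. Hence
$$\int a^2\le\epsilon^6,\qquad\int a\le\epsilon^6/\delta,\qquad\Lambda\le\epsilon^6/\delta^2,\qquad\sup a\le C\epsilon^2.\tag{1}$$

For $p\le3$ we have $\Lambda\le\theta$, and we take $k=I$. If $p=2$, then $|g|\le C\theta^{1/3}\delta$. If $p=3$, then
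$$g\cdot\rho_*-\rho_*=\int[X_s,g_s\cdot\rho_*]\,ds=\pi\int X_s\,ds+O(\theta\delta).$$
This settles both cases.

For $p\ge6$, we split the cheap motions off the path. If a path $f_s$ has generator $A_s$ and $Y_0=0$, the derivative formula for the exponential shows that $e^{-Y_s}f_s$ has generator
$$\sum_{m\ge0}\frac{(-\mathrm{ad}_Y)^m}{m!}\Big(A-\frac{\dot Y}{m+1}\Big).\tag{2}$$
Let $\pi_1^+$ and $\pi_2^+$ be the pseudoinverses of the restrictions of $\pi$ to $\mathfrak g_1$ and $\mathfrak m_2$.

*First factorization.* Set $U_s=\pi_1^+(g_s\cdot\rho_*-\rho_*)\in\mathfrak g_1$. Then $\|U\|\le Ca$ and $\dot U=\pi_1^+\pi X+O(a)$. Thus $X-\dot U=N_1+O(a)$, where $N_1=X-\pi_1^+\pi X\in\mathfrak g_1\cap\mathfrak s$ and the remainder lies in $\mathfrak g_1$.

Let $k_1$ be the path with generator $N_1$. It lies in the closure of $\Gamma_1$, so it fixes $\rho_*$ and preserves each $\mathfrak m_j$. Define $f$ by $g=e^Uk_1f$ along the path. Then $|f|\le Ca$. By (2), $f$ has generator
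$$\sum_{j\ge2}A_j,\qquad A_j\in\mathfrak m_j,\qquad\|A_j\|\le C^ja^{j-1}/(j-1)!.\tag{3}$$
In particular,
$$\frac d{ds}\,f_s\cdot\rho_*=\pi A_2+O(a^2).\tag{4}$$

Suppose $p=6$. At the endpoint, $\|U\|$ and $|f|$ are $O(\delta)$. By (1), (3) and (4), $\|f-I\|\le C\theta$ and
$$g\cdot\rho_*-\rho_*=\pi\Big(U+k_1\cdot\int A_2\Big)+O(\theta\delta+\delta^2).$$
The first term lies in $\pi\mathfrak m_2=\mathcal S$, so the claim holds with $k=k_1$.

*Second factorization.* Suppose $p>6$. Set $Y_s=\pi_2^+(f_s\cdot\rho_*-\rho_*)\in\mathfrak m_2$. By (4), $A_2-\dot Y=N_2+O(a^2)$, where $N_2=A_2-\pi_2^+\pi A_2\in\mathfrak m_2\cap\mathfrak s$ and the remainder lies in $\mathfrak m_2$. Both $Y$ and $\dot Y$ are $O(a)$, so
$$\sup\|Y\|^2\le2\int\|Y\|\|\dot Y\|\le C\epsilon^6.$$
By (1)–(3), the generator of $e^{-Y}f$ is $N_2$ plus terms of three kinds:

- The remainder above lies in $\mathfrak e_6$ and has integrated norm $O(\epsilon^6)$.
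- For $m\ge1$, a multiple of $\mathrm{ad}_Y^m(A_2-\dot Y/(m+1))$ lies in $\mathfrak e_{3m+3}$. Its norm is at most $C^m\|Y\|^{m-1}a^2$, with integral at most $(C\epsilon)^{3m+3}$.
- For $m\ge0$ and $j\ge3$, a multiple of $\mathrm{ad}_Y^mA_j$ lies in $\mathfrak e_{3m+2j}$. Its norm is at most $C^{m+j}\|Y\|^ma^{j-3}a^2$, with integral at most $(C\epsilon)^{3m+2j}$.

Let $k_2$ be the path with generator $N_2$, which lies in the closure of $\Gamma_2$. Write $f=e^Yk_2\tilde f$. Then $\tilde f$ has generator $\sum_{i\ge6}B_i$, with $B_i\in\mathfrak f_i$ and $\int\|B_i\|\le(C\epsilon)^i$.

Expand its Magnus series multilinearly. There are at most $2^i$ terms whose indices sum to $i$. They lie in $\mathfrak f_i$ and have total norm at most $(C\epsilon)^i$, with a larger $C$. At the endpoint we therefore have $\tilde f=e^Z$, where
$$\|Z\|\le C\epsilon^6,\qquad\mathrm{dist}(Z,\mathfrak f_{p-1})\le C\epsilon^p=C\theta^{p/6}\delta.$$

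There $\|U\|$, $\|Y\|$ and $|\tilde f|$ are $O(\delta)$. Since $e^Z\cdot\rho_*-\rho_*=\pi Z+O(\|Z\|\|\pi Z\|)$, also $\|\pi Z\|\le C\delta$. From $g=e^Uk_1e^Yk_2e^Z$ we obtain
$$g\cdot\rho_*-\rho_*=\pi(U+k_1\cdot Y+k_1k_2\cdot Z)+O(\delta^2+\epsilon^6\delta).$$
The unitary $k=k_1k_2$ preserves $\mathfrak f_{p-1}$ and $\mathcal S$, and $\|g-k\|\le C(\delta+\epsilon^6)$. Both claims follow. ∎

For the converse, we need a weighted form of the usual commutator construction (compare [8]).

**Lemma 3.** *Fix finitely many subspaces $\mathfrak a_i\subset\mathfrak g$, one of them equal to $\mathfrak g$, with positive integer weights $p_i$. Let $\mathfrak h_p$ be spanned by their elements and iterated commutators of total weight at most $p$. For small $\epsilon$, each $e^Z$ with $Z\in\mathfrak h_p$ and $\|Z\|=O(\epsilon^p)$ is a product of $O(1)$ factors $e^A$ with $A\in\mathfrak a_i$ and $\|A\|\le\epsilon^{p_i}$.*

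*Proof.* Factors with $\|A\|=O(\epsilon^{p_i})$ may be used, since they can be subdivided. Say that $g$ has order $j$ with leading coefficient $F_j$ if $\log g=\sum_{i\ge j}\epsilon^iF_i$, with boundedly many bounded $F_i\in\mathfrak h_i$.

Under products of equal order, leading coefficients add. A group commutator of elements of orders $j,j'$ has order $j+j'$, and its leading coefficient is the commutator of theirs. Both facts follow from the Baker–Campbell–Hausdorff formula, whose tails can be absorbed because $\mathfrak h_i=\mathfrak g$ for large $i$.

Starting from the factors $e^{\epsilon^jA}$ with $A\in\mathfrak a_i$ and $j\ge p_i$, we see that every bounded $F\in\mathfrak h_j$ is the leading coefficient of a bounded product of order $j$. Dividing by such products raises the order of $e^Z$ one step at a time. Once the order reaches the weight assigned to $\mathfrak g$, the remainder is itself an allowed factor. ∎

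Put $\langle g\rangle=\mathrm{dist}(g,\Gamma_2)$. This function is subadditive and invariant under inversion, and $|g|\le2\langle g\rangle$.

**Lemma 4.** *Let $p\in\{2,3\}$ or $p\ge6$, and let $0<\delta\le2$. Every product of $O(1)$ factors $e^Z$ with $Z\in\mathfrak f_p$ and $\|Z\|=O(\delta)$ is the endpoint of a pulse with*
$$\int_0^\Lambda(\langle g_s\rangle^2+\delta^2)\,ds\le C\delta^{6/p}.\tag{5}$$

*Proof.* For $p=2$, a pulse of length $O(\delta)$ suffices. Otherwise write $\delta=\epsilon^p$. By the ball–box estimate, we may assume that $\epsilon$ is small.

For $\nu\in\{3,6\}$, say that a pulse has *type* $\nu$ if
$$\int(\langle g_s\rangle^2+\epsilon^{2\nu})\,ds=O(\epsilon^6),\qquad\langle g_\Lambda\rangle=O(\epsilon^\nu).$$
By subadditivity, bounded concatenations preserve each type. Type 3 implies (5) for $p=3$, and type 6 implies (5) for $p\ge6$.

The following unitaries are endpoints of pulses of type 3:

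- $e^Z$ with $Z\in\mathfrak g_j$, $j\ge3$ and $\|Z\|\le\epsilon^{2j}$. Use a pulse of length $O(\epsilon^2)$.
- $e^Z$ with $Z\in\mathfrak g_2$ and $\|Z\|\le\epsilon^3$. With $m=\lceil\epsilon^{-3}\rceil$, repeat $m$ times a pulse of length $O(\epsilon^3)$ ending at $e^{Z/m}$. The path has bounded length and stays within $O(\epsilon^3)$ of $I$.
- Any fixed $k\in\Gamma_1$. Use a pulse that stays in $\Gamma_1$.

Finitely many subspaces $k\cdot\mathfrak g_j$ with $k\in\Gamma_1$ span $\mathfrak m_j$. Apply Lemma 3 to them, with weights $\omega_j$ for $2\le j\le R$. It follows that
$$e^Z\text{ is the endpoint of a pulse of type 3 if }Z\in\mathfrak e_i,\ \|Z\|=O(\epsilon^i).\tag{6}$$
Since $\mathfrak e_3=\mathfrak f_3$, this proves the case $p=3$. For $i\ge6$, the pulses in (6) also have type 6.

Now fix $N\in\mathfrak m_2\cap\mathfrak s$ and let $m=\lceil\epsilon^{-6}\rceil$. Apply (6) with $i=3$ and with $\epsilon^2$ in place of $\epsilon$. This gives a pulse ending at $e^{N/m}\in\Gamma_2$ with $\int(\langle g_s\rangle^2+\epsilon^{12})\,ds=O(\epsilon^{12})$. Multiplication by $\Gamma_2$ does not change $\langle\cdot\rangle$, so $m$ repetitions form a pulse of type 6 ending at $e^N$.

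Hence every fixed $k\in\Gamma_2$ is the endpoint of a pulse of type 6. To finish, apply Lemma 3 to finitely many subspaces $k\cdot\mathfrak e_i$ that span $\mathrm{span}(\Gamma_2\cdot\mathfrak e_i)$, with weights $i$ for $6\le i\le2R$. ∎

### B. Homodyne detection

Restart the clock at a stopping time, and let $g_t$ have generator $\Omega X(u_t)$. The product rule applied to (HD) gives
$$g_t^{-1}\cdot\rho_t=\rho_0+M_t+O(t),\qquad M_t=\sum_l\int_0^tg_s^{-1}\cdot\mathcal G_l\rho_s\,dW_s^l.\tag{7}$$
The integrands are bounded, so $\mathbb E\|M_t\|^4\le Ct^2$, also conditionally on the past.

**Theorem 1.** *Under Assumptions 1 and 2, $J_{\rm HD}\ge c\,\Omega^{-q/(2q-3)}$. The same bound holds from any pure initial state.*

*Proof.* Let $Q$ be the orthogonal projection onto $(\pi\mathfrak f_{q-1})^\perp$ in the space of Hermitian matrices. Choose $l$ with $\beta=\|Qv_l\|>0$.

We will choose small constants $\kappa$ and then $\eta$. The constants $C$ and $c_0$ below depend on neither. Let $\theta$ be given by Lemma 2 with $p=q$, and define $\delta$ and $\tau$ by
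$$\Omega\delta^4=\theta\delta^{6/q},\qquad\tau=\kappa\delta^2.$$
Then $\tau\asymp\Omega^{-q/(2q-3)}$.

Put $x_t=\rho_t-\rho_*$. Suppose that a controller achieves $T^{-1}\int_0^T\mathbb E\|x_t\|^2dt\le\mu\tau$ with $\mu\le1$. We must bound $\mu$ from below. Averaging over starting times gives a window, relabeled $[0,\tau]$, on which
$$\mathbb E\|x_0\|^2+\mathbb E\|x_\tau\|^2+\frac1\tau\int_0^\tau\mathbb E\|x_t\|^2dt\le6\mu\tau.\tag{8}$$
By (7),
$$g_t^{-1}\cdot\rho_*-\rho_*=M_t+x_0-g_t^{-1}\cdot x_t+O(t).\tag{9}$$
Thus $\mathbb E|g_t|^2\le C(\tau+\mathbb E\|x_t\|^2)$.

Call $t$ *good* if $|g_t|\le\delta$ and $\int_0^t(|g_s|^2+\delta^2)ds\le\delta^4$. By (8) and Markov's inequality, $\tau$ is bad with probability at most $C\kappa$. The expected fraction of bad times in the window is also at most $C\kappa$.

At a good time, Lemma 2 applies to the realized control after rescaling time by $\Omega$. Conjugation by the resulting $k$ commutes with $Q$. Hence $\|Q(g_t^{-1}\cdot A)\|$ differs from $\|QA\|$ by at most $2\eta\|A\|$. Taking $A=v_l$ and $A=\rho_*-g_t\cdot\rho_*$ gives, for small $\eta$,
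$$\|Q(g_t^{-1}\cdot v_l)\|\ge\beta/2,\qquad\|Q(g_t^{-1}\cdot\rho_*-\rho_*)\|\le3\eta\delta.\tag{10}$$

Since $\mathcal G_l\rho_t=v_l+O(\|x_t\|)$, Itô's isometry yields, for small $\kappa$,
$$\mathbb E\|QM_\tau\|^2\ge\tfrac18\beta^2(1-C\kappa)\tau-C\tau^2\ge\beta^2\tau/16.$$
By the fourth-moment bound and the Paley–Zygmund inequality, $\|QM_\tau\|\ge\beta\sqrt\tau/8$ with probability at least some $c_0>0$.

Choose $\kappa$ so that $\tau$ is bad with probability at most $c_0/2$. Then choose $\eta$ small enough for (10) and at most $\beta\sqrt\kappa/48$. By (9) and (10), with probability at least $c_0/2$,
$$\|x_0\|+\|x_\tau\|\ge\beta\sqrt\tau/16-C\tau.$$
Now (8) gives $\mu\ge c$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $p\ge q$. Suppose that $p\ge6$, or that $p\in\{2,3\}$ and $\pi\mathfrak f_p=\mathcal T$. Then $J_{\rm HD}\le C\Omega^{-p/(2p-3)}$. In particular,*
$$J_{\rm HD}\asymp\Omega^{-q/(2q-3)}\qquad\text{if }q\ge6\text{ or }\pi\mathfrak f_q=\mathcal T.$$

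*Proof.* Let $C_0$ be the constant in (5) for the pulses used below. For a small constant $\kappa$, define $\delta$ by $\kappa\Omega\delta^{4-6/p}=C_0$. We must achieve mean cost $O(\delta^2)$.

The controller works in stages. Stage $j$ begins in the state $\rho_*+x_j$ and lasts $\kappa\delta_j^2$, where $\delta_j\ge\delta$ depends on $x_j$. The controller plays one pulse and then sets $u=0$. The pulse can be chosen measurably in $x_j$, by measurable selection in the weak-* topology on bounded controls.

At most $N=\lceil T/(\kappa\delta^2)\rceil$ stages begin before $T$. It suffices to bound the expected cost of the first $N$ stages by $CN\delta^4$. Write $\mathbb E_j$ for expectation conditional on the past at the start of stage $j$.

A pulse that satisfies (5) at scale $\delta_j$ has, in real time,
$$\int(\langle g_t\rangle^2+\delta_j^2)\,dt\le C_0\delta_j^{6/p}/\Omega\le\kappa\delta_j^4.$$
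It therefore fits into the stage. If $x_j=O(\delta_j)$ and the pulse ends at $I+O(\delta_j)$, then (7) gives
$$\mathbb E_j\int_{\text{stage }j}\big(\langle g_t\rangle^2+\|\rho_t-\rho_*\|^2\big)dt\le C\delta_j^4.\tag{11}$$

*Case $\pi\mathfrak f_p=\mathcal T$.* Take $\delta_j=\max(\delta,\|x_j\|)$. Lemmas 1 and 4 provide such a pulse whose endpoint maps $\rho_*+x_j$ to $\rho_*$. By (7), $\mathbb E_j\|x_{j+1}\|^4\le C\kappa^2\delta_j^4\le\delta_j^4/2$ for small $\kappa$. By induction $\mathbb E\delta_j^4\le2\delta^4$, and (11) finishes this case.

*Case $p\ge6$.* Let $Q$ project onto $(\pi\mathfrak f_p)^\perp$, and put $z_j=Qx_j$ and $y_j=x_j-z_j$. There are two kinds of stage.

- The stage is *regular* if $\|z_j\|\le\delta$ and $\|y_j\|\le\kappa$. Take $\delta_j=\max(\delta,\|y_j\|)$. Play the pulse of Lemma 4 for $e^Z$, where $Z\in\mathfrak f_p$, $\pi Z=-y_j$ and $\|Z\|\le C\|y_j\|$.
- Otherwise the stage is a *reset*. Take $\delta_j=\delta$ and play the pulse of Lemma 1. It lasts $O(1/\Omega)=O(\delta^3)$, because $p\ge6$.

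After a reset pulse, $\mathbb E_j\|\rho_t-\rho_*\|^2\le C\delta^2$ until the stage ends. A reset stage therefore has expected cost $O(\delta^3)$.

Let $g$ and $M$ be the values of $g_t$ and $M_t$ at the end of the stage. By (7),
$$x_{j+1}=\begin{cases}z_j+g\cdot M+O(\delta_j^2)&\text{in a regular stage},\\ g\cdot M+O(\delta^2)&\text{in a reset}.\end{cases}$$
Since $\delta_j\le\kappa$, both cases give $\mathbb E_j\|y_{j+1}\|^4\le C\kappa^2\delta_j^4\le\delta_j^4/2$ for small $\kappa$, which we now fix. Hence $\mathbb E\delta_j^4\le2\delta^4$ and $\mathbb E\|y_j\|^4\le\delta^4$. By (11), the regular stages cost at most $CN\delta^4$.

It remains to count resets. Since $\Gamma_2\cdot v_l\subset\pi\mathfrak f_p$,
$$\|Q(gg_t^{-1}\cdot\mathcal G_l\rho_t)\|\le C\big(\langle gg_t^{-1}\rangle+\|\rho_t-\rho_*\|\big).$$
The unitary $g$ is known at the start of the stage, so Itô's isometry applies. In a regular stage, (11) gives $\mathbb E_j\|Q(g\cdot M)\|^2\le C\delta_j^4$. In a reset the bound is $C\delta^3$, because $gg_t^{-1}=I$ after the pulse.

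Let $r_j$ be the indicator of a reset. We obtain
$$\mathbb E\|z_{j+1}\|\le\mathbb E\|z_j\|-\mathbb E[r_j\|z_j\|]+C\delta^2+C\delta^{3/2}\mathbb Er_j.$$
By the definition of a reset,
$$\delta\,\mathbb Er_j\le\mathbb E[r_j\|z_j\|]+\delta\,\mathbb P(\|y_j\|>\kappa)\le\mathbb E[r_j\|z_j\|]+C\delta^5.$$
Summing from $z_0=0$ gives $(\delta-C\delta^{3/2})\sum_{j<N}\mathbb Er_j\le CN\delta^2$. There are thus $O(N\delta)$ resets on average, with total cost $O(N\delta^4)$. ∎

**Remark 1.** Fix the controls and the target. Then $\pi\mathfrak f_q=\mathcal T$ unless all $v_l$ lie in the largest proper subspace of $\mathcal T$ of the form $\pi\mathfrak f_p$. The order is therefore exact for all $(\sigma_1,\dots,\sigma_L)$ outside a proper real subspace. If $q\le3$ and $\pi\mathfrak f_q\ne\mathcal T$, we do not determine the order. Theorem 1 still holds, and $p=6$ gives $J_{\rm HD}\le C\Omega^{-2/3}$.

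### C. Photon counting

Under photon counting, large errors arrive at a bounded rate and each is removed in time $O(1/\Omega)$. This makes the analysis elementary. Below, $\mathcal A$ is the infinitesimal generator of the dynamics under consideration, including $\partial_t$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$c\,\Omega^{-1}\le J_{\rm PC}\le C\Omega^{-2R/(3R-3)}.$$
*If the target is stationary between clicks, then $J_{\rm PC}\asymp\Omega^{-1}$.*

*Proof.* The function $\lambda_l(\rho)\ell(h_l(\rho))=\mathrm{tr}((I-\rho_*)\sigma_l\rho\sigma_l^*)$ is continuous, and for some $l$ it is positive at $\rho_*$. The rates are bounded, and $\ell$ vanishes only at $\rho_*$. Therefore
$$\sum_l\lambda_l(\rho)\big(\ell(h_l(\rho))^2-\ell(\rho)^2\big)\ge c-C\ell(\rho)\quad\text{on }\mathcal P.$$
Take $w=\mu\Omega^{-1}(1-t/T)\ell^2$. The time derivative and the drift contribute at least $-C\mu\ell$ to $\mathcal Aw$. For a small constant $\mu$, we get $\mathcal Aw+\ell\ge c\mu\Omega^{-1}(1-t/T)$. Since $w(0,\rho_*)=0$ and $w(T,\cdot)=0$, Dynkin's formula gives the lower bound.

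For the upper bound, use stages that end after time $\tau$ or at the next click, whichever comes first. Each stage starts with the pulse of Lemma 1, followed by $u=0$. Within a stage, $\rho_t=g_t\cdot\rho_0+O(t)$. If $\tau\ge C/\Omega$, the cost has three parts:

- Outside pulses, $\ell=O(\tau^2)$.
- A pulse that follows a click costs $O(1/\Omega)$, and there are $O(T)$ clicks on average.
- Each of the at most $1+T/\tau$ other pulses starts within $O(\tau)$ of $\rho_*$. It has length $O(\tau^{1/R})$ and costs $O(\tau^{3/R}/\Omega)$.

Thus $J_{\rm PC}\le C(\tau^2+\Omega^{-1}+\tau^{3/R-1}\Omega^{-1})$. Take $\tau=\Omega^{-R/(3R-3)}$.

If $b(\rho_*)=0$, take $\tau=1$ instead. The error after a completed pulse is $O(1/\Omega)$, and by Gronwall's inequality it remains so within the stage. This gives $J_{\rm PC}\le C/\Omega$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

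1. *If $q\ge6$, then $J_{\rm PC}\le C\Omega^{-2/(3R-3)}J_{\rm HD}$.*
2. *If the target is stationary between clicks, then $cJ_{\rm PC}^2\le J_{\rm HD}\le CJ_{\rm PC}^{1/2}$. If in addition $q\ne2$, then $J_{\rm HD}\ge cJ_{\rm PC}$.*

*Proof.* The function $p/(2p-3)$ decreases to $1/2$. It equals $2$, $1$ and $2/3$ at $p=2,3,6$. Combine Theorems 1–3, taking $p=\max(q,6)$ in Theorem 2. ∎

## V. Extensions

### A. The degree of polynomial certificates

For homodyne detection, let $J_d$ be the supremum of $w(0,\rho_*)/T$ over real polynomials $w(t,\rho)$ of degree at most $d$ such that
$$\mathcal Aw+\ell\ge0\ \text{ on }[0,T]\times\mathcal P\times[-1,1]^K,\qquad w(T,\cdot)\le0\ \text{ on }\mathcal P.$$
Every feasible point of the level-$d$ sum-of-squares program in [1] satisfies these conditions. Its value $J_d^*$ therefore obeys $J_d^*/T\le J_d\le J_{\rm HD}$.

**Theorem 4.** *Under Assumptions 1 and 2, let $r\ge3$ be such that $v_l\in\pi\mathfrak g_r$ for all $l$. Then $J_d\le Cd^{2-3/r}/\Omega$ for every $d\ge1$.*

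One may always take $r=R$. A fixed level thus certifies only order $1/\Omega$, and so a vanishing fraction of $J_{\rm HD}$ whenever $q\ge6$.

*Proof.* If $d>\Omega^{1/3}$, the claim follows from Theorem 2 with $p=2r$. So let $d\le\Omega^{1/3}$, and let $w$ be feasible with $w(0,\rho_*)\ge0$.

Write $\mathcal A=\partial_t+\mathcal A_0+\Omega\sum_ku_kD_k$, where $D_k$ differentiates along $[-iH_k,\rho]$. Set
$$a(t)=w(t,\rho_*),\qquad\tilde w=w-a,\qquad N(t)=\max_{\mathcal P}|\tilde w|,\qquad\Delta(t)=\max_{\mathcal P}|\partial_tw+\mathcal A_0w|.$$
Feasibility gives the first inequality below. Integrating it along the pulses of Lemma 1 gives the second:
$$\sum_k|D_kw|\le(\ell+\Delta)/\Omega,\qquad N\le C(1+\Delta)/\Omega.\tag{12}$$

*Spatial derivatives.* At $\rho\in\mathcal P$, choose bounded $Z_l\in\mathfrak u(n)$ with $[Z_l,\rho]=\mathcal G_l\rho$. Since (HD) preserves $\mathcal P$, there is a bounded $Z_0\in\mathfrak u(n)$ such that
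$$\mathcal A_0w(t,\rho)=F_0'(0)+\tfrac12\sum_{l\ge1}F_l''(0),\qquad F_l(s)=\tilde w(t,e^{sZ_l}\cdot\rho).\tag{13}$$
Each $F_l$ is a finite sum of oscillations with frequencies in $[-Cd,Cd]$, and $|F_l|\le N$. Bernstein's inequality gives $|F_0'|\le CdN$ and $|\mathcal A_0w|\le Cd^2N$.

*Time derivatives.* A polynomial $P$ of degree at most $d$ with values in a normed space satisfies
$$\int_{-1}^1\|P'\|\le Cd^2\int_{-1}^1\|P\|.$$
To see this, put $f(\vartheta)=P(\cos\vartheta)$. The Riesz interpolation formula writes $f'$ as a combination of translates of $f$ whose coefficients have total absolute value $d$. Hence $\int_{-1}^1\|P'\|=\int_0^\pi\|f'\|\le d\int_0^\pi\|f\|$, and $\max\|f\|\le2d\int_0^\pi\|f\|$. Points within $1/(8d)$ of $0$ or $\pi$ thus carry at most half of the last integral. It follows that $\int_0^\pi\|f\|\le Cd\int_0^\pi\|f\|\sin\vartheta\,d\vartheta$, which proves the inequality.

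Since $T\ge1$, we conclude that $\int_0^T\max_{\mathcal P}|\partial_t\tilde w|\le Cd^2\int_0^TN$. Feasibility at $\rho_*$ with $u=0$ gives
$$a'(t)\ge-\mathcal A_0w(t,\rho_*)\ge-Cd^2N(t).\tag{14}$$
Also $\int a'=a(T)-a(0)\le0$, so $\int|a'|\le Cd^2\int N$. Altogether $\int\Delta\le Cd^2\int N$. Because $d^2/\Omega$ is small, (12) now yields
$$\int_0^TN\le CT/\Omega,\qquad\int_0^T\Delta\le CTd^2/\Omega.\tag{15}$$

*The estimate at the target.* At $\rho=\rho_*$, choose $Z_l\in\mathfrak g_r$ for $l\ge1$. For $|s|\le1$, the state $e^{sZ_l}\cdot\rho_*$ is reached by a pulse of length $O(|s|^{1/r})$, along which $\ell=O(|s|^{2/r})$. By (12),
$$|F_l(s)|\le C\big(|s|^{3/r}+\Delta|s|^{1/r}\big)/\Omega.$$
The bound on $N$ in (12) extends this to all real $s$.

Fix a Schwartz function $\chi$ with $\int e^{i\xi s}\chi(s)ds=-\xi^2$ for $|\xi|\le C$. Then $F_l''(0)=d^2\int F_l(s/d)\chi(s)ds$, so
$$|F_l''(0)|\le C(d^{2-3/r}+\Delta d^{2-1/r})/\Omega.$$
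By (13)–(15),
$$\frac{a(0)}T\le\frac1T\int_0^T\mathcal A_0w(t,\rho_*)\,dt\le C\Big(\frac d\Omega+\frac{d^{2-3/r}}\Omega+\frac{d^{4-1/r}}{\Omega^2}\Big).$$
The middle term dominates, since $r\ge3$ and $d^3\le\Omega$. ∎

### B. Adaptive local oscillators

Suppose the controller may also replace $\sigma_l$ by $e^{i\varphi_l(t)}\sigma_l$, with predictable phases. This leaves $\mathcal L_0$ unchanged and replaces $v_l$ by a vector $v_l(\varphi)$. The proof of Theorem 1 needs only a positive lower bound on $\|Qv_l\|$. It therefore remains valid if, for some $l$, we have $v_l(\varphi)\notin\pi\mathfrak f_{q-1}$ for every $\varphi$.

## VI. Examples

### A. A decaying oscillator

Number the levels $e_0,\dots,e_{n-1}$ from the top. Let
$$A=\sum_{j=0}^{n-2}\sqrt{n-1-j}\;e_{j+1}e_j^*$$
be the truncated annihilation operator. We drive both quadratures and stabilize the top level, which decays directly to the bottom:
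$$H_0=0,\quad H_1=A+A^*,\quad H_2=i(A-A^*),\quad\sigma=e_{n-1}e_0^*,\quad\phi=e_0.$$
Every click leads to the same state, so the restriction on jump operators in [1] is met.

**Theorem 5.** *For this system and each fixed $n\ge2$,*
$$J_{\rm PC}\asymp\Omega^{-1},\qquad J_{\rm HD}\asymp\begin{cases}\Omega^{-2},&n=2,\\ \Omega^{-(2n+2)/(4n+1)},&n\ge3.\end{cases}$$
*For $n\ge3$, an adaptive phase does not improve the homodyne order. Moreover, for $n\ge3$ and fixed $\gamma>0$, the inequality $J_d\ge\gamma J_{\rm HD}$ requires $d\ge c_\gamma\Omega^{(n+1)/(4n+1)}$.*

*Proof.* Since $\sigma^*\sigma=\rho_*$, the target is stationary between clicks. The noise vector is $v=e_{n-1}e_0^*+e_0e_{n-1}^*\ne0$. For $n=2$ we have $\pi\mathfrak g_1=\mathcal T$ and $q=2$, so Theorems 1–3 apply.

Let $n\ge3$. Direct computation gives $[A^*,A]=n\rho_*-I$. Since $\rho_*A=0$, we have $\mathrm{ad}_A^j\rho_*=A^j\rho_*$, which is a nonzero multiple of $e_je_0^*$ for $1\le j<n$. This matrix lies in the complexification of $\mathfrak g_{j+2}$. Taking skew-Hermitian parts of its complex multiples shows that $\pi\mathfrak g_{n+1}=\mathcal T$. Thus Assumption 1 holds and $q\le2n+2$.

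For the reverse inequality, say that $Z$ has bandwidth at most $b$ if $Z_{ij}=0$ for $|i-j|>b$. Here $\mathfrak g_1\cap\mathfrak s=0$, so $\mathfrak m_j=\mathfrak g_j$. Also $\mathfrak g_2=\mathfrak g_1+\mathbb R\,i(n\rho_*-I)$. Hence $\Gamma_2$ is diagonal, while $\mathfrak g_3$ and $[\mathfrak g_2,\mathfrak g_2]$ are tridiagonal.

A commutator in the definition of $\mathfrak e_p$ therefore has bandwidth at most $m+j-2$ if $j\ge3$, and at most $\max(m,1)$ if $j=2$. For $p\ge6$, both are at most $p/2-2$. Bandwidth is subadditive under commutators and unchanged by $\Gamma_2$, so the same bound holds on $\mathfrak f_p$.

For every phase, $\pi Z=v(\varphi)$ forces $Z_{n-1,0}\ne0$. Therefore $v(\varphi)\notin\pi\mathfrak f_{2n+1}$, and $q=2n+2$. The orders follow from Theorems 1–3 and Section V-B. The degree bound follows from Theorem 4 with $r=n+1$. ∎

For three levels, the comparison is $\Omega^{-8/13}$ against $\Omega^{-1}$. The case $n=2$ and the limit $n\to\infty$ show that the exponents $2$ and $1/2$ in Corollary 1 cannot be improved.

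### B. Commutator length does not determine the order

Keep $H_0$, $\sigma$ and $\phi$, with $n\ge3$, but use the controls
$$e_1e_0^*+e_0e_1^*,\qquad i(e_1e_0^*-e_0e_1^*),\qquad H_3=\sum_{j=1}^{n-2}(e_je_{j+1}^*+e_{j+1}e_j^*).$$
Identify $\mathcal T$ with $\phi^\perp$. All controls are tridiagonal, and taking commutators with $H_3$ shows that $\pi\mathfrak g_j$ is the complex span of $e_1,\dots,e_j$ for $j<n$. Reaching $v$ thus takes commutators of length exactly $n-1$.

However, $e^{-isH_3}\in\Gamma_1$, and $e_1$ is a cyclic vector for $H_3$ on $\phi^\perp$. Hence $\pi\mathfrak f_3=\mathcal T$ and $q=3$, so $J_{\rm HD}\asymp\Omega^{-1}$ for every $n\ge3$. For instance, this system with five levels and the oscillator with three levels both need commutators of length four. Their exponents are $1$ and $8/13$.

### C. The qubit in a cavity

Up to the value of $\Omega$, the example in [1] has $H(u)=\frac\Omega2(\sigma_z+u\sigma_x)$, jump operator $e_1e_0^*$, target $e_0$ and initial state $e_1$. Treating $\sigma_z$ as a second control can only lower the cost. Then $\pi\mathfrak g_1=\mathbb R\sigma_y$, $v=\sigma_x$ and $\mathfrak g_2=\mathfrak{su}(2)$, so $q=3$. By Theorem 1, the homodyne cost is at least $c/\Omega$.

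Under photon counting, half-turns with $u=1$ and then $u=-1$ take the ground state to within $O(1/\Omega)$ of the target in time $O(1/\Omega)$. Apply them initially and after each click, and otherwise set $u=0$, in which case $\dot\ell=\ell(1-\ell)$. For fixed $T$, this gives cost $O(1/\Omega)$. The advantage found in [1] therefore stays within a constant factor as drive and detuning grow together.

## VII. Conclusion

For controllable, perfectly monitored systems whose measurement disturbs the target, a computable weight bounds the infidelity of strongly driven homodyne feedback from below. The bound has the exact order when $q\ge6$, and also for generic jump operators. For targets that are stationary between clicks, homodyne detection can be quadratically better than photon counting or almost quadratically worse, and no larger separation is possible. When $q\ge6$, polynomial certificates need a degree that grows with the drive. The exact homodyne order for nongeneric systems with $q\le3$ remains open, as does the exact counting order for general nonstationary targets.

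## References

[1] F. Holtorf, F. Schäfer, J. Arnold, C. Rackauckas and A. Edelman, "Performance bounds for quantum feedback control," arXiv:2304.03366, 2023.

[2] K. Kobayashi and N. Yamamoto, "Control limit on quantum state preparation under decoherence," *Phys. Rev. A* 99, 052347, 2019.

[3] E. O'Connor, H. Ma and M. G. Genoni, "Bounding fidelity in quantum feedback control: theory and applications to Dicke state preparation," *Quantum Sci. Technol.* 10, 035049, 2025.

[4] H. M. Wiseman and A. C. Doherty, "Optimal unravellings for feedback control in linear quantum systems," *Phys. Rev. Lett.* 94, 070405, 2005.

[5] H. Huang, Q. Zhao and X. Li, "Distinct feedback-strength requirements for quantum-state ensemble preparation under channel-equivalent monitoring," arXiv:2609.31221, 2026.

[6] M. Korda, D. Henrion and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," arXiv:1609.02762, 2016.

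[7] C. Schlosser, M. Tacchi and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[8] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.* 155, 103–147, 1985.

[9] F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387, 2012.

[10] R. S. Strichartz, "The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations," *J. Funct. Anal.* 72, 320–345, 1987.
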